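# Known Rewards Are Not Enough: The Regret of One-Step Policy Players in Convex MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zahavy, O'Donoghue, Desjardins and Singh solve convex Markov decision processes (MDPs) by giving a changing but known reward to a reinforcement learning algorithm. For the average reward setting, with one transition per reward and no resets, they state that UCRL2 has average regret $\tilde O(DS\sqrt{A/K})$ against the best policy of each round. We show that no algorithm has this guarantee. For reward sequences fixed in advance, the minimax regret is $\tilde\Theta((DSA/K)^{1/3})$. If the reward moves by at most $\eta$ per round, it is $\eta^{2/9}K^{-1/3}+K^{-1/2}$, up to factors polynomial in $D,S,A$ and $\log K$. Both characterizations assume that $A\ge3$, that $K$ is at least a polynomial in $DSA$, and that $S$ and $D$ are at least polylogarithmic in $K$. We also give a three-state convex MDP on which their meta-algorithm with UCRL2 does not converge to the optimum.

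## 1 Introduction

A reinforcement learning (RL) agent with a fixed reward learns about a policy by following it. If the reward changes at every step, the agent may abandon each policy before reaching the states that would test it.

Such rewards arise in the convex MDP problem $\min_{d\in\mathcal K}f(d)$, where $\mathcal K$ is the polytope of occupancy measures. The meta-algorithm of Zahavy et al. [1] lets a *cost player* choose a reward $r_k$ and a *policy player* answer with a policy $\pi_k$. After $K$ rounds it returns the average $\bar d^K$ of the occupancies $d_{\pi_k}$. Their sample efficient policy player takes a single step of $\pi_k$ in round $k$. It is analyzed through

$$\bar R_K=\frac1K\sum_{k=1}^K\Big(\max_{d\in\mathcal K}d\cdot r_k-d_{\pi_k}\cdot r_k\Big).\tag{1}$$

For $S$ states, $A$ actions and diameter $D$, Lemma 3 of [1] bounds (1) by $\tilde O(DS\sqrt{A/K})$ for UCRL2. Their Lemma 4 deduces convergence of the meta-algorithm, and they conjecture that every RL algorithm can be adapted in this way. Our main claim is the following:

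> *On a single trajectory, learning with known but changing rewards is polynomially slower than standard RL.*

**Firstly**, we give a counterexample to Lemma 4 of [1]. It uses a quadratic objective and either of the cost players proposed there.

**Secondly**, we prove a lower bound on (1) for all policy players. It rules out the rate $K^{-1/2}$ even for rewards that move by only $K^{-1/2}$ per round, the usual step size of online mirror descent (OMD).

**Finally**, we construct policy players that attain the exponents in the lower bound, which Table 1 summarizes.

| Change of reward per round | Minimax value of (1) |
|---|---|
| unrestricted | $K^{-1/3}$ |
| $\eta\ge K^{-3/4}$ | $\eta^{2/9}K^{-1/3}$ |
| $\eta=K^{-1/2}$ | $K^{-4/9}$ |
| $\eta\le K^{-3/4}$ | $K^{-1/2}$ |

*Table 1: Rates up to logarithms, when $A=3$ and $S,D$ are large constant multiples of $\log^3K$.*

## 2 Reinforcement Learning Preliminaries

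We consider an MDP with unknown transitions $P$ and diameter at most an integer $D$. That is, each state can be reached from any other in at most $D$ expected steps. The set $\mathcal K$ contains the state-action distributions that satisfy flow balance. For a reward $r\in[-1,1]^{S\times A}$ the optimal gain is $J^\star(r)=\max_{d\in\mathcal K}d\cdot r$. We write $d_\pi$ for the long-run occupancy of a stationary policy $\pi$. Our proofs hold whichever starting state is used to define it. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Definition 1 (One-step protocol).** In round $k$ the player sees $r_k\in[-1,1]^{S\times A}$ and announces a stationary, possibly randomized, policy $\pi_k$. It then takes $a_k\sim\pi_k(\cdot|s_k)$ and observes $s_{k+1}$. The rewards have *speed* $\eta\in[0,2]$ if $\|r_{k+1}-r_k\|_\infty\le\eta$ for all $k$.

This is the protocol in the proof of [1, Lemma 3], and $\eta=2$ is no restriction. Players know $S,A,D,K$ and $\eta$. Let $\mathcal R(\eta)$ be the minimax value of $\mathbb E\bar R_K$ over MDPs with at most $S$ states and sequences of speed $\eta$ fixed in advance.

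We use the following standard facts [2, 3]. Here $\mathrm{sp}(h)=\max h-\min h$.

**Proposition 1.**

(a) $d\cdot(Ph-h)=0$ for all $d\in\mathcal K$ and $h\in\mathbb R^S$.

(b) The equation $J^\star+h(s)=\max_a(r+Ph)(s,a)$ has a solution with $\mathrm{sp}(h)\le2D$.

(c) Suppose each row of $P'$ is within $\xi\le1/(2D)$ of that of $P$ in $\ell_1$. Then $P'$ has diameter at most $2D$. Its optimal gain $J'$ and greedy policy $\pi'$ satisfy $J^\star\le J'+2D\xi$ and $d_{\pi'}\cdot r\ge J'-2D\xi$.

Part (c) follows from $|(P-P')h|\le\xi\,\mathrm{sp}(h)/2$, applied first to hitting times under $P$ and then to the solution of (b) under $P'$.

We also use Theorem 2 of Jaksch et al. [3]. For a *fixed* reward in $[0,1]$, any initial state and $T>1$, with probability at least $1-\delta$ UCRL2 collects in $T$ steps at least

$$TJ^\star-34DS\sqrt{AT\log(T/\delta)}.\tag{2}$$

## 3 A Counterexample for the Meta-Algorithm

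The version of UCRL2 in [1] reruns extended value iteration with the current reward in every round.

**Theorem 1.** There is a deterministic MDP with three states, two actions and diameter 2, and a convex quadratic $f$ with $\|\nabla f\|_\infty\le1$ on $\mathcal K$, with the following property. Run the meta-algorithm with this version of UCRL2. Let the cost player be follow the leader (FTL) or online gradient ascent with step $K^{-1/2}$, initialized as in Appendix A. Then the cost player has average regret $O(K^{-1/2})$, but

$$f(\bar d^K)-\min_{\mathcal K}f\ge1/10\qquad\text{for all }K\ge10^5.$$

In this example optimism keeps recommending a bad policy. Exposing that policy takes two consecutive steps, and the cost player never allows two.

The gap in the proof sketch of [1] is that the bias terms of UCRL2 telescope only within an episode, at a price of order $D$ per episode. The original algorithm has logarithmically many episodes, whereas the modified one has $K$.

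## 4 A Lower Bound for All Policy Players

**Theorem 2.** Let $A\ge3$, $K\ge DSA$ and $\min(S,D)\ge C\log^3K$. For every $\eta\in[0,2]$,

$$\mathcal R(\eta)\ge\frac{c}{\log^5K}\left[\min(1,\eta D)^{2/9}\Big(\frac{DSA}K\Big)^{1/3}+\Big(\frac{DSA}K\Big)^{1/2}\right].$$

This holds even if the player is shown the entire reward sequence at the start.

The unknown transitions lie at the top of a slow ladder with two lanes. In each round a policy can climb one lane without penalty, so its gain depends on those transitions. The free lane switches before a real trajectory can finish the climb. The player must then pay to stay in the wrong lane, or pay for a shortcut.

Suppose the lanes switch every $L$ rounds, and ignore logarithms. Staying costs $\eta L$ per sample obtained at the top, and the shortcut costs $(D/L)^2$. These prices meet at $(\eta D)^{2/3}$. Trading that price against estimation error takes a further cube root, which gives the exponent $2/9$. The proof is in Appendix B.

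## 5 Policy Players That Match the Lower Bound

### 5.1 Arbitrary Rewards

For unrestricted rewards it suffices to explore first.

**Lemma 1 (Reward-free exploration).** Let $\delta\in(0,1/2)$, $\iota=\log(n_0/\delta)$ and $n_0\ge CD^4S^2A\iota$. Using $O(DSAn_0\iota)$ steps of one trajectory, one can build a planner $r\mapsto\hat\pi_r$ with two guarantees.

(a) For each fixed $r$, with probability $1-\delta$, $\;J^\star(r)-d_{\hat\pi_r}\cdot r\le C\sqrt{\iota^3/n_0}$.

(b) With probability $1-\delta$, this gap is at most $C\sqrt{S\iota^3/n_0}$ for all $r$ simultaneously.

**Theorem 3.** If $K\ge(2DSA)^C$, then $\mathcal R(2)\le C(\log K)^{3/2}(DSA/K)^{1/3}$.

Under the hypotheses of Theorems 2 and 3, the minimax regret is therefore $\tilde\Theta((DSA/K)^{1/3})$ for all $\eta\ge1/D$. Lemma 1 also restores a convex MDP guarantee, provided exploration is left out of the average.

**Corollary 1.** Suppose the cost player is an oracle with average regret $O(K^{-1/2})$, as in [1]. Explore first, and then use the planner as the policy player. The meta-algorithm returns an $\epsilon$-optimal occupancy with probability $1-\delta$, using $\tilde O(DS^2A/\epsilon^2+D^5S^3A^2)$ transitions.

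### 5.2 Slowly Changing Rewards

For slow rewards the player can explore by occasionally committing to its optimistic policy. That policy may mix slowly, so the player first travels to a random state. The key fact is that *either travel is cheap, or the policy mixes quickly and travel is unnecessary*.

**Algorithm 1** (parameters $n_0,L,L',\rho$).

1. Visit every state-action pair $n_0$ times, using Stage 1 of Appendix C.
2. Each later round in which no excursion is under way is a *decision round*. Freeze the current reward $r$ and empirical model $\hat P$. Compute the optimistic gain $g$ and policy $\pi$.
3. With probability $1-\rho$, announce $\pi$ for this round. Otherwise make an *excursion*:
   - Draw a uniform state $z$. Let $\nu$ take a uniform action with probability $1/(8D)$, and otherwise follow a fastest route to $z$ in $\hat P$.
   - *Travel* for at most $8D$ rounds, stopping at $z$. At the current state $s$, solve $(\hat P,r)$ with the action distribution at $s$ pinned to $\nu(\cdot|s)$. If the gain is at least $g-3/L$, announce the resulting greedy policy. Otherwise stop travelling.
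   - *Commit*: announce $\pi$ for $L'$ rounds.

**Theorem 4.** With the parameters of Appendix D, for every reward sequence of speed $\eta$, even an adaptive one,

$$\mathbb E\bar R_K\le\mathrm{poly}(D,S,A,\log K)\,\big(\eta^{2/9}K^{-1/3}+K^{-1/2}\big).$$

## 6 Discussion

We determined the exponents of the regret in Lemma 3 of [1]. The game formulation of [1] and its best response players are unaffected.

The closest earlier observation is due to Cheung [4]. He showed that frequent policy switches damage the *realized* outcomes under a concave objective, and he delays gradient updates for that reason. Regret (1) has no switching cost, because each policy is credited with its stationary occupancy. Our examples show that switching can still prevent learning.

With resets, Wu et al. [5] obtain the rate $K^{-1/2}$ for rewards revealed before each episode. The same rate holds in episodic adversarial MDPs against a fixed comparator [6, 7]. Work on variation budgets, such as [8], treats unknown changing rewards and measures the reward collected. It gives average regret of order $\eta^{1/3}$, which does not vanish at fixed speed. Cube-root rates caused by costly information are familiar from partial monitoring [9].

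Several tools are borrowed. The tree of arms and the testing argument follow [3, 10]. Inverse-count exploration follows episodic work [11, 12], and the leave-one-out argument is from [13]. The ladder and the travel dichotomy are, to our knowledge, new.

Three questions remain.

- For $\eta<1/D$, our bounds differ by polynomial factors in $D,S,A$.
- Theorem 2 does not cover fixed $S$ as $K\to\infty$.
- Theorem 2 concerns the per-round benchmark (1), and its rewards need not come from a low-regret cost player. It does not bound the weaker fixed-comparator regret, which also suffices for the meta-algorithm.

## References

[1] T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS 2021.

[2] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[3] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR 2010.

[4] W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466.

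[5] J. Wu, V. Braverman, L. Yang. Accommodating picky customers. NeurIPS 2021.

[6] A. Rosenberg, Y. Mansour. Online convex optimization in adversarial Markov decision processes. ICML 2019.

[7] D. Tiapkin, E. Chzhen, G. Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. AISTATS 2025.

[8] R. Ortner, P. Gajane, P. Auer. Variational regret bounds for reinforcement learning. arXiv:1905.05857.

[9] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. Math. Oper. Res. 2006.

[10] O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT 2021.

[11] P. Ménard et al. Fast active learning for pure exploration in reinforcement learning. ICML 2021.

[12] G. Li, Y. Yan, Y. Chen, J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT 2024.

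[13] A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT 2020.

## Appendix A. Proof of Theorem 1

The states are $0,1,2$, and the initial state is $0$. Action *back* leads to $0$, and action *next* leads from $s$ to $s+1 \bmod 3$. Define

$$u(d)=d(0,\text{back})+d(1,\text{back}),\qquad v(d)=\sum_ad(2,a),\qquad f=\tfrac12(u-w)^2+v,$$

where $w=\ln2$. The loop at $0$ has $(u,v)=(1,0)$, and the cycle $0\to1\to0$ has $(u,v)=(1/2,0)$. A mixture of the two gives $\min f=0$.

**Cost player.** The gradients of $f$ are $\lambda_z=(z-w)\nabla u+\nabla v$ for $z\in[0,1]$. The Lagrangian of [1] is

$$\lambda_z\cdot d-f^*(\lambda_z)=f(d)-\tfrac12(u(d)-z)^2.$$

The cost player is therefore predicting $u_k=u(d_{\pi_k})$ under square loss. Starting from $z_1=0$, both cost players use

$$z_{k+1}=(1-\beta_k)z_k+\beta_ku_k,$$

with $\beta_k=1/k$ for FTL and $\beta_k=K^{-1/2}$ for gradient ascent in $z$. Their standard average regret bounds are $O(\log K/K)$ and $O(K^{-1/2})$.

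**Policy player.** In states $0$ and $1$ the reward is $w-z_k$ for *back* and $0$ for *next*. In state $2$ it is $-1$.

Suppose $(1,\text{next})$ is untried. An untried pair has the whole simplex as its confidence set, and the set of a tried pair contains its true deterministic row. So each of the four pairs in states $0,1$ admits a row supported on $\{0,1\}$. By induction, extended value iteration from $V_0=0$ has

$$V_i(0)=V_i(1)=i\max(w-z_k,0)\ge V_i(2).$$

Whatever the stopping rule, the policy thus maximizes the immediate reward in both states.

- If $z_k<w$, it plays *back*, and $(u,v)=(1,0)$.
- If $z_k>w$, it plays *next*, and $(u,v)=(0,1/3)$.

There are no ties, since $z_k$ is algebraic and $w$ is transcendental.

**Trajectory.** Round 1 plays *back*. If $z_{k-1}<w<z_k$, then $\beta_{k-1}\le2\beta_k$ and $w>2/3$ give

$$z_{k+1}=z_k-\beta_kz_k<w+\beta_{k-1}(1-w)-\beta_kw<w.$$

Hence *next* is never played twice in a row, and $(1,\text{next})$ stays untried forever.

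It follows that $z_{k+1}\le w+\beta_k$ for all $k$. Let $\bar u$ and $\bar z$ be the averages over $K$ rounds. For FTL, $\bar u=z_{K+1}$. For gradient ascent, $\bar u=\bar z+z_{K+1}/\sqrt K$. In both cases $\bar u\le w+2/\sqrt K$. Therefore $f(\bar d^K)\ge(1-\bar u)/3\ge1/10$ for $K\ge10^5$. ∎

## Appendix B. Proof of Theorem 2

For $\eta<1/K$ the first term of the bound is at most the second, which we treat at the end. So assume $\eta\ge1/K$, and set

$$m=\lceil8\log_2K\rceil,\quad\sigma=\min(1,\eta D)^{1/3},\quad L=\lceil2D/\sigma\rceil,$$

$$q=\frac1{10L},\qquad\theta=\frac mL,\qquad p=\frac{100m^2}D.$$

Then $q\le\theta\le p\le1/2$ and $L\le3D/\sigma\le3K$.

### B.1 Construction

**Ladder.** The sites are $(i,\ell)$, with rung $i\in\{1,\dots,m\}$ and lane $\ell=\pm1$. A *restart* moves to a uniformly random site of rung 1. Each action either triggers an *event* or leaves the state unchanged.

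- *Climb* has event probability $q$. The event moves to $(i,-\ell)$ with probability $1/m$, and otherwise to $(i+1,\ell)$. Rung $m+1$ means the root of the tree below.
- *Quit* has event probability $\theta$. The event is a restart.
- *Warp* (every remaining action) has event probability $p$. For $i>1$ the event is a restart. For $i=1$ it moves to a uniform choice among the $2m$ sites and the root.

**Tree.** Take a complete binary tree with between $S/8$ and $S/4$ leaves. Actions at internal nodes choose a child. At each leaf, one action restarts and the others are *arms*. There are $N\ge SA/12$ arms.

Arm $j$ restarts with probability $q$, moves to the holding state $G_\pm$ with probability $p(1\pm\alpha_j)/2$, and otherwise moves to the root. A holding state moves to the root with probability $p$ and otherwise stays.

In the MDP $M_j$, arm $j$ has $\alpha_j=\alpha\le1/2$ and all other arms have parameter $0$. In $M_0$ all parameters are $0$. The initial state is $(1,+1)$, and there are at most $S$ states.

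**Diameter.** Rung 1 can be reached from anywhere in expected time $1/p+m$. Repeated warping then reaches any given site, or the root, in total expected time at most $(2m+2)(2/p+m)\le D/4$. From the root, tree nodes take at most $m$ steps. A given holding state takes at most $4/p$ pulls on average, each of expected duration at most $m+1+qD/4\le m+2$. So the diameter is at most $D$.

**Rewards.** Let $\phi_k$ have period $4L$. It has *plateaus* of $L$ rounds at $+1$ and at $-1$, joined by linear ramps of $L$ rounds. The nonzero rewards are:

- $\pm1$ in $G_\pm$;
- $-1$ for warp;
- $-\sigma^2(-\ell\phi_k)_+$ for climb in lane $\ell$;
- $-\sigma^2(\ell\phi_k)_+$ for quit in lane $\ell$.

The speed is at most $2\sigma^2/L\le\eta$, and the sequence does not depend on $j$. On a plateau we call lane $-\phi_k$ *wrong*. Flow balance at $G_\pm$ shows that in $M_j$,

$$d\cdot r_k=\alpha\,d(j)-c_k(d),\tag{3}$$

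where $c_k(d)\ge0$ is the penalty incurred on the ladder.

### B.2 The benchmark

On the ladder, every action restarts or moves to a higher rung with probability at least $q/2$. The rung never decreases except by a restart. In the tree, each descent restarts with probability at least $q$, and takes at most $m+1$ expected rounds including holding. So from any state, under any policy, a restart occurs within $5m/q$ expected rounds. Every $d\in\mathcal K$ therefore has restart frequency

$$F\ge F_0:=\frac q{5m}=\frac1{50mL}.$$

Consider the policy that climbs in a lane with $\ell\phi_k\ge0$, quits in the other lane, and pulls arm $j$. It pays no penalty. Its flow into the tree is at least $(F/2)(1-1/m)^m\ge F_0/6$, and its flow out is $q\,d(j)$. Hence in $M_j$,

$$J^\star(r_k)\ge\frac{\alpha}{30m}\quad\text{for all }k.\tag{4}$$

### B.3 The price of progress

**Lemma 2.** For every stationary policy $\pi$ and every site $s$:

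(a) if $s$ is on rung 1, then $c_k(d_\pi)\ge c\,\sigma m^{-3}\,\pi(\text{warp}|s)$;

(b) if $k$ is on a plateau and $s$ is in the wrong lane, then $c_k(d_\pi)\ge c\,\sigma^2m^{-4}\,(1-\pi(\text{quit}|s))$.

*Proof.* Let $\mu$ be the stationary mass of $s$. Let $y_1,y_2$ be the probabilities of climb and warp at $s$. The frequency of events at $s$ is at most $\mu(\theta+py_2)$. It equals the frequency of arrivals at $s$, where an event that returns to $s$ is counted on both sides.

(a) Arrivals have frequency at least $F_0/2$. So $\mu\ge F_0/(4p)\ge c\sigma m^{-3}$, and $c_k\ge\mu y_2$.

(b) Say $\phi_k=1$ and $s=(i,-1)$. Put

$$\psi=\min(\sigma^2/\theta,\;1/p)\ge\frac{\sigma^2L}{300m^2}.$$

Let $I$ be the frequency of quit and warp events in lane $+1$. Their penalties give $c_k\ge\psi I$, which suffices if $I\ge F_0/12$.

Otherwise, flow balance along lane $+1$ shows that climb events at $(i,+1)$ have frequency at least

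$$\tfrac12F_0(1-1/m)^{i-1}-I\ge F_0/12.$$

A fraction $1/m$ of them lead to $s$, so

$$c_k\ge\frac{F_0}{12m}\cdot\frac{\sigma^2y_1+y_2}{\theta+py_2}.$$

Let $y=y_1+y_2$. The numerator is at least $\sigma^2y$ and at least $yy_2$, hence at least $y(\sigma^2+y_2)/2$. The second fraction is therefore at least $y\psi/2$, which proves (b). ∎

**Lemma 3.** Let $n$ be the number of arm pulls and $Z=\mathbb E\sum_kc_k(d_{\pi_k})$. Then $\mathbb En\le Cm^5Z/\sigma^2+1$.

*Proof.* Each pull restarts with probability $q$. So $q\,\mathbb En$ is at most the expected number of entries from the ladder into the tree.

Cut the trajectory at restarts into at most $K$ attempts. Each attempt has at most one entry. An attempt with an entry is of at least one of three types.

1. *It contains a warp event on rung 1.* By Lemma 2(a), the expected number of these is at most $Cpm^3Z/\sigma$.

2. *Each of its first $m$ climb events occurs within $5L$ rounds of the previous one, or of the start.* Each such wait has conditional probability at most $5Lq=1/2$. The expected number of these attempts is at most $K2^{-m}$.

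3. *It spends $5L$ consecutive rounds at one site with no event.* These rounds contain a whole plateau on which the site's lane is wrong. Different attempts use different plateaus.

On a plateau of type 3, one possibility is that at least $L/2$ actions are not *quit*. By Lemma 2(b), the expected number of such plateaus is at most $Cm^4Z/(\sigma^2L)$. Otherwise the first $\lceil L/2\rceil$ quit actions of the plateau all fail. This has probability at most $(1-\theta)^{L/2}\le e^{-m/2}$ per plateau.

Add these bounds and divide by $q$. The claim follows from $p/q\le3000m^2/\sigma$ and $2Ke^{-m/2}/q\le60K^{-2}\le1$. ∎

### B.4 Testing

Suppose a player has $\mathbb E_j\bar R_K\le\alpha/(100m)$ in every $M_j$, $j\ge1$. By (3) and (4), the regret of round $k$ is at least $c_k-\alpha$, so $Z\le2\alpha K$. Lemma 3 gives

$$\mathbb E_jn\le n_1:=Cm^5\alpha K/\sigma^2+1.$$

Let $X_j$ be the average over $k$ of the probability that $\pi_k$ selects arm $j$ on a descent from the root. Then $\sum_jX_j\le1$, and $X_j$ is at least the average of $d_{\pi_k}(j)$. By (3) and (4), $\mathbb E_jX_j\ge1/(50m)$.

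Put $T=200mn_1$ and $Y_j=X_j\mathbf 1\{n\le T\}$. Markov's inequality gives $\mathbb E_jY_j\ge3/(200m)$.

Each $Y_j$ is determined by the history stopped before the outcome of pull $\lfloor T\rfloor+1$. The MDPs $M_0$ and $M_j$ differ only at arm $j$, where the KL divergence of the rows is $-\frac p2\ln(1-\alpha^2)\le p\alpha^2$. By the chain rule, the stopped histories satisfy $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le p\alpha^2T$. Pinsker's and Jensen's inequalities give

$$\frac3{200m}\le\frac1N\sum_j\mathbb E_jY_j\le\frac1N+\sqrt{\frac{p\alpha^2T}{2N}}.$$

Since $N\ge200m$, we obtain

$$\alpha^2n_1\ge c\,DSA/m^5.\tag{5}$$

Choose $\alpha=c_1m^{-10/3}(\sigma^2DSA/K)^{1/3}$. Then $\alpha^2n_1\le Cc_1^3DSA/m^5+1$. For small $c_1$ this contradicts (5), because the hypotheses make $DSA/m^5$ larger than any required constant. So some $M_j$ has regret above $\alpha/(100m)$, which gives the first term.

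For the second term use $\sigma=1$ and $\phi\equiv0$, so that the reward is constant. Inequality (4) still holds, and (5) follows with the trivial bound $n_1=K$. The choice $\alpha=c_1m^{-5/2}\sqrt{DSA/K}$ contradicts it. ∎

## Appendix C. Proofs for Section 5.1

### C.1 Proof of Lemma 1

Every call to UCRL2 uses confidence $(\delta/n_0)^C$. All failure probabilities below then sum to at most $\delta$, and all logarithms are $O(\iota)$.

**One run.** A run starts at $s_1$ and has two stages.

*Stage 1.* For each pair, run UCRL2 for $4Dn_0$ steps with the indicator of that pair as the reward. The optimal gain is at least $1/(D+1)$, so by (2) the pair is visited at least $n_0$ times.

*Stage 2.* Run $DSA$ blocks of $n_0$ steps. Block $i$ runs UCRL2 with reward $n_0/n_i(s,a)$, where $n_i$ holds the counts of this run at the start of the block.

For counts $n$ define $\kappa(n)=\max_{d\in\mathcal K}\sum_{s,a}d(s,a)/n(s,a)$. Counts at most double in a block, so the total reward in Stage 2 is

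$$n_0\sum_{i,s,a}\frac{n_{i+1}-n_i}{n_i}\le2n_0\sum_{i,s,a}\ln\frac{n_{i+1}}{n_i}\le Cn_0SA\iota.$$

Each block has optimal gain at least $n_0\kappa(n_{\rm final})$. Summing (2) over the blocks gives

$$\kappa(n_{\rm final})\le\frac{C\iota}{Dn_0}+\frac{CDS\sqrt{A\iota}}{n_0^{3/2}}\le\frac{C\iota}{Dn_0}.$$

**Independent sample sizes.** Make $2M$ runs, where $M=\lceil C\iota\rceil$. Return to $s_1$ between runs by the method of Stage 1, which takes at most $4Dn_0$ steps with high probability. The runs are then independent and identically distributed.

Let $n(s,a)$ be the smallest count of the pair in the first $M$ runs. Then $n\ge n_0$ and

$$D\kappa(n)\le C\iota^2/n_0.\tag{6}$$

Except with probability $2^{1-M}$, $n(s,a)$ is at most the median count of one run, and one of the last $M$ runs reaches that median. So there are at least $n(s,a)$ later transitions from each pair.

Let $\hat P$ use the first $n(s,a)$ of them. We may view these transitions as read from independent infinite lists. Conditionally on the first $M$ runs, the rows of $\hat P$ are then independent empirical distributions with fixed sample sizes. Their $\ell_1$ errors are at most $C\sqrt{S\iota/n_0}\le1/(2D)$, so $\hat P$ has diameter at most $2D$.

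**Planning.** Let $V$ be the optimal value of $(\hat P,r)$ with discount $\gamma=1-1/n_0$, and let $\hat\pi_r$ be greedy. Travelling to the best state loses at most 2 per step, so $h=V-\min V$ lies in $[0,4D]$. Put $g=(1-\gamma)\min V\in[-1,1]$ and $e=|\gamma\hat Ph-Ph|\le2$. The Bellman equation gives

$$r+Ph-h\le g+e\ \text{ everywhere},\qquad r+Ph-h\ge g-e\ \text{ on the actions of }\hat\pi_r.$$

By Proposition 1(a), the gap of $\hat\pi_r$ is at most $2\max_{d\in\mathcal K}d\cdot e$. Also $Ph-h\le4$, so every $d\in\mathcal K$ satisfies

$$d\cdot\mathrm{Var}_P(h)=d\cdot\big(h^2-(Ph)^2\big)\le8D\,d\cdot|Ph-h|=16D\,d\cdot(Ph-h)_+\le64D.\tag{7}$$

**Concentration.** Fix $r$. For a state $s$ and a number $x$, let $V^{s,x}$ solve the empirical Bellman equations off $s$, with value $x$ at $s$. This function is independent of the samples at $s$ and is 1-Lipschitz in $x$. It equals $V$ when $x=V(s)$.

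Apply Bernstein's inequality to $V^{s,x}$ for all $x$ in a grid of mesh $1/n_0$ on $[-n_0,n_0]$. The nearest grid function is within $1/n_0$ of $V$. So for all pairs,

$$e\le C\left(\sqrt{\frac{\mathrm{Var}_P(h)\,\iota'}n}+\frac{D\iota'}n+\frac D{n_0}\right)$$

with $\iota'=\iota$. A grid on all of $[0,4D]^S$ gives the same bound for all $r$ at once, with $\iota'=S\iota$.

By Cauchy–Schwarz, (6) and (7),

$$d\cdot e\le C\Big(\sqrt{\iota^2\iota'/n_0}+\iota^2\iota'/n_0+D/n_0\Big).$$

If $\iota^2\iota'>n_0$ the claim is trivial, since gaps are at most 2. Otherwise the first term dominates. ∎

### C.2 Proofs of Theorem 3 and Corollary 1

For Theorem 3, take $\delta=1/K$ and $n_0=\lceil(K/DSA)^{2/3}\rceil$. While exploring, announce any policy that takes the required action. Afterwards announce $\hat\pi_{r_k}$. Lemma 1(a) gives

$$\mathbb E\bar R_K\le C\,DSAn_0\iota/K+C\sqrt{\iota^3/n_0}+2/K,$$

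which is the stated bound.

For Corollary 1, take $n_0=\tilde O(S/\epsilon^2+D^4S^2A)$. By Lemma 1(b), the planner is an $\epsilon/2$-best response to every reward. Run enough iterations for the cost player's average regret to fall below $\epsilon/2$; this uses no further transitions. By [1, Theorem 1], the suboptimality of $\bar d^K$ is at most the sum of the two average regrets. ∎

## Appendix D. Proof of Theorem 4

Here $\lesssim$ hides factors polynomial in $D,S,A,\log K$. Set

$$L=\lceil\min(\eta^{-1/3},K^{1/4})\rceil,\qquad\rho=L^{-1}\min\{1,(L^4/K)^{1/3}\},$$

$$D_1=17AD^3,\qquad L'=\lceil CD_1L\log K\rceil.$$

The $\ell_1$ confidence radii are $b(s,a)=\sqrt{CS\log K/n(s,a)}$, where $n$ holds the counts at the decision round. Choose $n_0\lesssim L^2$ large enough that Stage 1 succeeds with probability $1-1/K$, that $n_0\ge L'$, and that $n\ge n_0$ implies $b\le1/(2D_1L)$. Stage 1 costs $\lesssim L^2$ total regret. We may assume it ends before round $K$, since otherwise this bounds all the regret.

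Call a decision round *good* if $n\ge n_0$ and $\|\hat P-P\|_1\le b$ for all pairs. All decision rounds are good with probability at least $1-2/K$. The others and their excursions therefore contribute $O(1)$ expected total regret, however the algorithm acts in them.

Fix a good round. The optimistic MDP contains $P$, so its optimality equation has a solution $(g,h)$ with $g\ge J^\star(r)$ and $\mathrm{sp}(h)\le2D$ [3]. Its greedy policy $\pi$ satisfies

$$r+Ph-h\ge g-2Db\quad\text{on the actions of }\pi.\tag{8}$$

Let $W$ be the maximum of $d\cdot b$ over the stationary occupancies of $\pi$. By (8), $\pi$ has gap at most $2DW$ for $r$.

**Lemma 4 (Travel dichotomy).** If the travel test passes at $s$, the announced policy has gap at most $4/L$ for $r$. If it fails, then $\pi$ reaches $s$ from every state in at most $4D_1L$ expected steps.

*Proof.* We first show that the true MDP pinned at $s$ has diameter at most $D_1$. Reaching $s$ is unaffected by pinning. For another target, follow a fastest route at all states except $s$.

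Without pinning, that route visits $s$ at most $D$ times on average. Its action at $s$ therefore reaches the target before returning to $s$ with probability at least $1/D$. The pinned distribution uses this action with probability at least $1/(8DA)$. So at most $8AD^2$ trials are needed on average, each of mean length at most $D+1$. Together with the time to reach $s$, this is at most $D_1$.

Proposition 1(c) now applies to the pinned MDP with error $1/L$. If the test passes, the announced policy has true gain at least $g-4/L\ge J^\star(r)-4/L$.

If the test fails, the pinned MDP has true optimal gain below $g-2/L$. Let $h_s$ solve its optimality equation, with $\mathrm{sp}(h_s)\le2D_1$. At all states other than $s$, every action satisfies $r+Ph_s-h_s\le g-2/L$. Subtract this from (8) and use $2Db\le1/L$. Under $\pi$, off $s$,

$$P(h-h_s)-(h-h_s)\ge1/L.$$

Since $\mathrm{sp}(h-h_s)\le4D_1$, optional stopping bounds the hitting time. ∎

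**Lemma 5.** In an excursion from a good round, the expected sum of $b$ over the commit phase is at least $(LW-1/K)/(2S)$.

*Proof.* Let $B(x)$ be the expected sum of $b$ over $L'$ steps of $\pi$ from $x$. Averaging over a stationary distribution shows that $B(z^*)\ge LW$ for some state $z^*$.

Suppose the test fails at some $s$. We claim that $B(x)\ge LW-1/K$ for every $x$. By Lemma 4, $\pi$ has a single recurrent class, which contains $s$. Let $t_1$ be the first visit to $s$, and let $t_2$ be the first visit at or after $t_1+L$. Wald's identity for the cycles at $s$ shows that the expected sum of $b$ on $[t_1,t_2)$ is $W\,\mathbb E(t_2-t_1)\ge LW$. Hitting times of $s$ exceed $8D_1Li$ with probability at most $2^{-i}$, so $\mathbb E(t_2-L')_+\le1/K$. Since $b\le1$, the claim follows.

Finally, the optimal hitting time of $z$ in $\hat P$ is a function with values in $[0,2D]$. One true step of $\nu$ decreases it in expectation by at least $1-\frac14-D\max b\ge\frac12$. So with probability at least $1/2$, travel ends within $8D$ rounds by arrival or by a failed test. When $z=z^*$, which has probability $1/S$, either ending leaves the player at a state with $B\ge LW-1/K$. ∎

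**Total uncertainty.** Let $\mathcal W$ be the expected sum of $W$ over good decision rounds. For the analysis, let the last excursion finish even if it passes round $K$.

Consider the $i$-th visit to a pair during commit phases of good excursions. Its frozen count is at least $\max(L',i-L')\ge i/2$, so $b\lesssim i^{-1/2}$. The expected number of commit rounds is at most $\rho KL'$. By Cauchy–Schwarz and Jensen's inequality, the expected sum of $b$ over these rounds is $\lesssim\sqrt{\rho KL}$. By Lemma 5 it is at least $\rho(L\mathcal W-1)/(2S)$. Hence

$$\mathcal W\lesssim\sqrt{K/(\rho L)}.$$

**Total regret.** In $t$ rounds, the gap of any fixed policy changes by at most $2\eta t$. By (8) and Lemma 4, a good decision round and its possible excursion cost

$$\lesssim W+\rho\,(LW+\eta L^2+1/L)$$

in expectation. We have $\rho L\le1$, $\eta L^3=O(1)$ and $L^4\le16K$. Therefore

$$K\,\mathbb E\bar R_K\lesssim L^2+\sqrt{\frac K{\rho L}}+\frac{\rho K}L\lesssim K^{2/3}L^{-2/3}\le\eta^{2/9}K^{2/3}+K^{1/2}.\qquad∎$$
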